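# Consecutive Estimation Errors over Packet-Drop Channels: Exact Conditions for Finite Cost and for Switching Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation under the significance-aware Age of Consecutive Error (AoCE). Each estimation error has its own age function, packets are dropped independently, and the receiver holds the last value it received. For Markov sources and non-decreasing age functions, Luo and Pappas showed that a switching policy is optimal when every error passes a ratio test. We replace this test by a necessary and sufficient condition for finite average cost. The condition asks for a *viable set*, a set of estimates to which the sensor can afford to confine the receiver. We determine the initial states from which the cost can be kept finite, and those from which the smallest possible cost is attained. From the latter, an index policy is optimal. These results allow arbitrary non-negative age functions. They also cover semi-Markov sources over lossy channels, provided that holding times have finite means and do not depend on the next state. Finally, for each drop probability in $(0,1)$, we characterize the holding-time laws that guarantee a switching structure for all non-decreasing age functions. They are the laws for which the delivery probability is log-convex in the threshold.

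## I. Introduction

In a networked control system, a wrong estimate often does more harm the longer it lasts, and some wrong estimates are much worse than others. The significance-aware AoCE of Luo and Pappas [1] models both effects. It charges $c_{i,j}(\delta)$ when the source has been in state $i$, and the estimate in state $j\ne i$, for $\delta$ consecutive slots. A sensor that pays for each transmission must then decide which errors to correct, and when.

The main result of [1] (Theorems 1 and 2 there) concerns a Markov source with transition matrix $Q$, drop probability $p_f$, and non-decreasing age functions. It assumes that

$$\lim_{\delta\to\infty}\frac{c_{i,j}(\delta+1)}{c_{i,j}(\delta)}<\frac1{Q_{i,i}\,p_f}\qquad\text{for all } i\ne j\text{ with }Q_{i,i}>0. \tag{1}$$

The conclusion is that a *switching policy* is optimal: in error $(i,j)$, the sensor transmits once the age reaches a threshold $\tau_{i,j}$.

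Condition (1) ensures that transmitting in every slot has finite cost. However, a delivered packet also commits the receiver to a new estimate, and the errors made under that estimate may be very expensive. The sensor may therefore have to withhold some source states forever. Section V gives a three-state Markov source for which always transmitting and never transmitting both have infinite cost, while the optimal cost is $17/12$.

We prove the following results. They hold for Markov sources and for the semi-Markov sources of Section III, with independent packet drops and a receiver that holds its last measurement.

- **Existence.** For arbitrary non-negative age functions, we give a necessary and sufficient condition for finite cost from each initial state. A second such condition decides whether the smallest possible cost is attained from that state (Theorem 1).
- **Structure.** Wherever that cost is attainable, it is attained by comparing an *index* of the current error with a price (Theorem 2). The prices come from at most $M^2$ equations, where $M$ is the number of source states. In the setting of [1], this gives a formula for the thresholds without assuming (1).
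- **Limits of switching.** For $0<p_f<1$, a holding-time law guarantees the switching structure for all non-decreasing age functions if and only if it satisfies a log-convexity inequality (Theorem 3). Markov sources satisfy it with equality.
- **Computation.** When a non-empty viable set exists, an iteration that does not truncate the age gives policies with a certified optimality gap, from the same initial states as above (Theorem 4).

Section II reviews earlier work and Section III sets up the problem. Section IV states the results, Section V works out three examples, and Section VI concludes. The proofs of the lemmas and theorems are in the appendices.

## II. Related Work

Non-linear age costs over unreliable channels are usually handled by assuming that constant transmission has finite cost. Tripathi and Modiano [4] impose such a summability condition for the Age of Information. Maatouk, Assaad and Ephremides [5] do so for the Age of Incorrect Information (AoII). In those models a delivery does not change which age function applies later, so the need to avoid certain estimates does not arise.

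For asymmetric sources, Cosandal, Akar and Ulukus [6], [7] optimize multi-threshold AoII policies by embedding a finite decision process at the synchronization times. We use a similar embedding at the jumps of the source. AoII with hybrid ARQ is treated in [8], and AoII scheduling for a semi-Markov source with bounded ages in [9].

Several of our tools are classical.

- The index is an optimized ratio in the manner of Gittins [10]. It is related to dual-speed bandits [11] and to marginal-productivity indices for age costs [12].
- Solvability of the optimality equation in communicating systems goes back to Bather [13].
- Passing to limits of invariant distributions is the convex-analytic method [14].
- The word "viable" is borrowed from Aubin [15].
- Damped value iteration and its span bound are standard [16]. The convergence rate we use is from [17].

The nearest results are those of Luo and Pappas. They treat binary sources with linear ages in [2] and general Markov sources in [1]. In [3] they add a maximum a posteriori receiver and a rate constraint, again under the ratio test. We keep the receiver and objective of [1] and go further in three ways: i) our existence condition is necessary as well as sufficient; ii) it covers systems in which constant transmission has infinite cost; iii) we identify the holding-time laws for which the switching theorem holds, and give the optimal policy for the others.

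## III. System Model and Problem Formulation

### A. Remote Estimation Model

The source $X_t$ takes values in $\mathcal X=\{1,\dots,M\}$, $M\ge2$. A *sojourn* is a maximal run of slots in one state. The successive states form a Markov chain with an irreducible matrix $R$ that has zero diagonal. Given these states, the sojourn lengths are independent, and a sojourn in $i$ has length $\delta\ge1$ with probability $f_i(\delta)$. Put

$$F_i(\delta)=\sum_{n\ge\delta}f_i(n),\qquad \mathcal D_i=\{\delta\ge1:F_i(\delta)>0\}.$$

We assume that the mean lengths $m_i$ are finite. Let $\bar m=\sum_i\mu_im_i$, where $\mu$ is the stationary distribution of $R$. An irreducible Markov source is the case $F_i(\delta)=Q_{i,i}^{\delta-1}$ and $R_{i,k}=Q_{i,k}/(1-Q_{i,i})$ for $k\neq i$. Throughout, $0^0=1$ and $0\cdot\infty=0$.

In slot $t$ the sensor transmits ($A_t=1$) or stays silent ($A_t=0$). The channel variables $H_t\in\{0,1\}$ are i.i.d. and independent of the source, with $\Pr[H_t=1]=p_s=1-p_f>0$. The estimate is $\hat X_{t+1}=X_t$ if $A_tH_t=1$, and $\hat X_{t+1}=\hat X_t$ otherwise. The sensor knows $X_{1:t}$, $\hat X_{1:t}$ and $A_{1:t-1}$, and it may randomize.

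If $p_f=0$, we also assume that $f_i>0$ on $\mathcal D_i$. Every Markov source satisfies this.

### B. Optimal Transmission Problem

Let $\Delta_t$ be the number of slots of the current sojourn up to and including $t$. Within a sojourn the estimate can change only to the true state. So an error at time $t$ has been present since the sojourn began, and $\Delta_t$ equals the AoCE of [1] whenever $X_t\ne\hat X_t$.

The system state is $S_t=(X_t,\hat X_t,\Delta_t)$. Any initial state $s_1=(i,j,\delta)$ with $\delta\in\mathcal D_i$ is allowed.

The age functions $c_{i,j}(\delta)\in[0,\infty)$ are arbitrary, except that $c_{i,i}=0$. In [1], $c_{i,j}=D_{i,j}g_{i,j}$. Each transmission costs $\lambda\ge0$, and the cost of a policy $\pi$ is

$$\mathcal L(\pi,s_1)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi[\,l_t\mid S_1=s_1],\qquad l_t=c_{X_t,\hat X_t}(\Delta_t)+\lambda A_t. \tag{2}$$

### C. System Evolution

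Consider a sojourn that begins in error $(i,j)$. A *rule* is a vector $a\in\{0,1\}^{\mathcal D_i}$. Under it, the sensor transmits at age $\delta$ when $a_\delta=1$ and the error persists. The rule with threshold $\tau$ is $a_\delta=\mathbb 1\{\delta\ge\tau\}$. We write $\mathbf 1$ and $\mathbf 0$ for the thresholds $1$ and $\infty$. A switching policy uses a threshold rule in every error and is silent when synced.

Let $z_{\delta,n}=p_f^{\,a_{\delta+1}+\dots+a_n}$, $b(n)=F_i(n+1)c_{i,j}(n+1)$ and $f_i(0)=0$. For $\delta\in\{0\}\cup\mathcal D_i$ define

$$B_\delta(a)=\sum_{n\ge\delta}z_{\delta,n}\,b(n),\qquad \Phi_\delta(a)=\sum_{n\ge\delta}z_{\delta,n}\,f_i(n), \tag{3}$$

where $n$ also ranges over $\{0\}\cup\mathcal D_i$. The error is still present at age $n+1$ with probability $F_i(n+1)z_{0,n}$. Hence the expected estimation cost and the delivery probability of the sojourn are

$$C_{i,j}(a)=B_0(a),\qquad u_i(a)=1-\Phi_0(a).$$

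Each attempt succeeds with probability $p_s$, so the expected number of attempts is $u_i(a)/p_s$. With $\Lambda=\lambda/p_s$, the expected total cost of the sojourn is

$$r_{i,j}(a)=C_{i,j}(a)+\Lambda u_i(a).$$

The next sojourn begins in the pair $(k,i)$ with probability $u_i(a)R_{i,k}$, and in $(k,j)$ with probability $(1-u_i(a))R_{i,k}$. Synced pairs use the rule $\mathbf 0$. We call the resulting chain on pairs the *embedded chain*.

We ask four questions.

1. When can the cost (2) be kept finite?
2. What form does an optimal policy take?
3. When is that form a switching policy?
4. Can the policy be computed without truncating the age?

## IV. Main Results

### A. Existence of an Optimal Policy

Suppose that the sensor reports only the states in a set $\mathcal U$. Then the least expected cost of error $(i,j)$ over its first $T$ ages is

$$\Sigma^{\mathcal U}_{i,j}(T)=\begin{cases}\sum_{\delta=1}^T p_f^{\,\delta-1}F_i(\delta)\,c_{i,j}(\delta),& i\in\mathcal U,\\[2pt] \sum_{\delta=1}^T F_i(\delta)\,c_{i,j}(\delta),& i\notin\mathcal U.\end{cases} \tag{4}$$

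**Definition 1.** A set $\mathcal U\subseteq\mathcal X$ is *viable* if $\Sigma^{\mathcal U}_{i,j}(T)=O(1)$ as $T\to\infty$ for all $j\in\mathcal U$ and all $i\ne j$. Replacing $O(1)$ by $o(T)$ or $O(T)$ defines *$o(T)$-viable* and *$O(T)$-viable* sets.

The sums (4) do not increase when $\mathcal U$ grows, so each of the three families is closed under unions. Denote their largest members by

$$\mathcal V_0\subseteq\mathcal V_1\subseteq\mathcal V_2 .$$

Each can be found by starting from $\mathcal U=\mathcal X$ and repeatedly deleting any $j$ that violates the condition. This works because such a $j$ also violates it for every subset of $\mathcal U$. The three sets depend on neither $\lambda$ nor $R$.

**Theorem 1.** *If $\mathcal V_0=\emptyset$, every policy has infinite cost from every initial state.*

*If $\mathcal V_0\ne\emptyset$, there are a finite constant $\mathcal L^*$ and a stationary deterministic policy $\pi^*$ such that the following hold for every initial state $s_1$, with initial estimate $j$.*

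- *(a) If $j\in\mathcal V_1$, then $\mathcal L(\pi^*,s_1)=\mathcal L^*\le\mathcal L(\pi,s_1)$ for every $\pi$.*
- *(b) If $j\in\mathcal V_2\setminus\mathcal V_1$, then $\mathcal L(\pi^*,s_1)<\infty$, and $\mathcal L(\pi,s_1)>\mathcal L^*$ for every $\pi$.*
- *(c) If $j\notin\mathcal V_2$, then $\mathcal L(\pi,s_1)=\infty$ for every $\pi$.*

*Proof:* See Appendix C.

**Remark 1.** Theorem 1 of [1] concludes that one policy attains the same finite optimal cost from all initial states. By Theorem 1 above, this holds *if and only if* $\mathcal V_0\neq\emptyset$ and $\mathcal V_1=\mathcal X$. Condition (1) implies the stronger property $\mathcal V_0=\mathcal X$. In case (b) we do not determine the infimum of the cost, and Example 2 shows that it need not be attained.

The gain over (1) is easiest to see for exponential age functions.

**Corollary 1.** *Let the source be Markov and $c_{i,j}(\delta)=D_{i,j}\alpha_{i,j}^\delta$ for $i\ne j$, with $D_{i,j}>0$ and $\alpha_{i,j}\ge1$. Put $\theta_k=\max_{i\ne k}Q_{i,i}\alpha_{i,k}$. Draw an arc $j\to i$ when $Q_{i,i}\alpha_{i,j}\ge1$, and let $\mathcal R(j)$ consist of $j$ and the states reachable from it. A finite cost is achievable from some initial state if and only if*

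$$p_f\,\min_j\max_{k\in\mathcal R(j)}\theta_k<1 .$$

*Proof:* By (4), a set is viable exactly when no arc leaves it and $p_f\theta_k<1$ for all its members $k$. ∎

In the same notation, (1) requires $p_f\max_k\theta_k<1$.

### B. Structure of an Optimal Policy

Fix an error $(i,j)$ with $C_{i,j}(\mathbf 1)<\infty$. If a delivery has price $K\in\mathbb R$, the least cost of one sojourn is

$$\psi_{i,j}(K)=\inf_a\,[\,C_{i,j}(a)+Ku_i(a)\,].$$

For $\delta\in\mathcal D_i$, define the *index* $\nu_{i,j}$ and an explicit upper bound $W_{i,j}$ on it by

$$\nu_{i,j}(\delta)=\inf_a\frac{B_\delta(a)}{\Phi_\delta(a)},\qquad W_{i,j}(\delta)=\frac{B_\delta(\mathbf 1)}{\Phi_\delta(\mathbf 1)} . \tag{5}$$

Both depend only on $c_{i,j}$, $f_i$ and $p_f$.

**Lemma 1.** *Let $C_{i,j}(\mathbf 1)<\infty$ and $K\in\mathbb R$.*

- *(a) The rule $a_\delta=\mathbb 1\{\nu_{i,j}(\delta)>K\}$ attains $\psi_{i,j}(K)$, and it has $B_\delta(a)<\infty$ for all $\delta$.*
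- *(b) Let $p_f>0$. A rule that is silent at an age with $\nu_{i,j}>K$, or transmits at an age with $\nu_{i,j}<K$, does not attain $\psi_{i,j}(K)$.*
- *(c) $\nu_{i,j}$ is non-decreasing if and only if $W_{i,j}$ is, and in that case $\nu_{i,j}=W_{i,j}$.*

*Proof:* See Appendix A.

It remains to find the right prices. Let $\mathcal V_0\ne\emptyset$. For $v:\mathcal X\times\mathcal V_0\to\mathbb R$, put $w(i,j)=\sum_kR_{i,k}v(k,j)$ and

$$K_{i,j}=\Lambda+w(i,i)-w(i,j),\qquad i,j\in\mathcal V_0,\ i\neq j.$$

The price adds the change in future cost to the communication cost of a delivery. Define

$$(\mathcal Tv)(i,j)=w(i,j)+\begin{cases}0,& i=j,\\ C_{i,j}(\mathbf 0),& i\notin\mathcal V_0,\\ \psi_{i,j}(K_{i,j}),&\text{otherwise.}\end{cases}$$

All these terms are finite because $\mathcal V_0$ is viable.

**Lemma 2.** *If $\mathcal V_0\ne\emptyset$, there are a real number $\gamma$ and a function $v$ with*

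$$\gamma+v=\mathcal Tv. \tag{6}$$

*Proof:* See Appendix B.

For any $v$, define the *index policy* $\pi_v$ as follows. It is silent when synced. In state $(i,j,\delta)$ with $i\ne j$, it transmits exactly when

$$\begin{cases} i\in\mathcal V_0\ \text{ and }\ \nu_{i,j}(\delta)>K_{i,j},& \text{if } j\in\mathcal V_0,\\ i\in\mathcal V_1,& \text{if } j\in\mathcal V_1\setminus\mathcal V_0,\\ i\in\mathcal V_2,& \text{if } j\notin\mathcal V_1.\end{cases} \tag{7}$$

The last two lines serve to move the estimate into $\mathcal V_0$.

**Theorem 2.** *Let $\mathcal V_0\ne\emptyset$ and let $(\gamma,v)$ be any solution of (6). Then Theorem 1 holds with $\mathcal L^*=\gamma/\bar m$ and $\pi^*=\pi_v$.*

*Proof:* See Appendix C.

**Corollary 2.** *Let the source be Markov, let the age functions be non-decreasing, and let $\mathcal V_0\ne\emptyset$. Then $\pi^*$ is a switching policy. For distinct $i,j\in\mathcal V_0$, its threshold is*

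$$\tau^*_{i,j}=\min\{\delta\in\mathcal D_i:W_{i,j}(\delta)>K_{i,j}\},\qquad\min\emptyset=\infty, \tag{8}$$

*where, with $\rho_i=Q_{i,i}p_f$,*

$$W_{i,j}(\delta)=\frac{Q_{i,i}(1-\rho_i)}{1-Q_{i,i}}\sum_{n\ge0}\rho_i^{\,n}\,c_{i,j}(\delta+1+n). \tag{9}$$

*Proof:* Substituting $F_i(\delta)=Q_{i,i}^{\delta-1}$ into (5) gives (9), which is non-decreasing in $\delta$. Now apply Lemma 1(c). In all other errors, (7) uses $\mathbf 0$ or $\mathbf 1$. ∎

**Remark 2.** Equation (6) takes the place of the Bellman equation of [1], which has infinitely many unknowns. That equation is stated in [1] with a bounded solution $h$. Boundedness is possible only for bounded costs, since the equation gives $c_{i,j}(\delta)\le\mathcal L^*+2\|h\|_\infty$.

### C. When Switching Policies Suffice

For a holding-time law with tail $F$, the rule with threshold $\tau$ delivers with probability

$$G(\tau)=p_s\sum_{n\ge0}p_f^{\,n}F(\tau+n).$$

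The switching structure is governed by the log-convexity condition

$$G(\tau+1)^2\le G(\tau)\,G(\tau+2)\qquad\text{for all }\tau\ge1. \tag{10}$$

**Theorem 3.** *Fix $0<p_f<1$.*

- *(a) Suppose that every holding-time law satisfies (10), the age functions are non-decreasing, and $\mathcal V_0\ne\emptyset$. Then $\pi^*$ is a switching policy, with thresholds (8) for distinct $i,j\in\mathcal V_0$.*
- *(b) Suppose that a law with finite mean violates (10). Then there is a two-state system with $\mathcal V_0=\mathcal X$ in which every switching policy is strictly suboptimal from every initial state. In this system, state 1 has the given law, state 2 has a geometric law, $c_{1,2}\equiv1$, and $c_{2,1}$ is increasing.*

*Proof:* See Appendix D.

**Remark 3.** Geometric laws satisfy (10) with equality, so Markov sources lie on the boundary of the class. A law satisfies (10) for every $p_f\in(0,1)$ if and only if $F$ is log-convex, that is, its hazard rate is non-increasing. The Cauchy–Schwarz inequality gives one direction, and letting $p_f\to0$ gives the other. Every bounded holding time other than the constant 1 violates (10).

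### D. Computation Without Truncation

Let $\mathcal V_0\ne\emptyset$, and write $\operatorname{sp}(y)=\max y-\min y$.

1. *Initialization:* Find $\mathcal V_0$, $\mathcal V_1$ and $\mathcal V_2$ by deletion, and set $v^0=0$.
2. *Update:* Set $v^{n}=\frac12(v^{n-1}+\mathcal Tv^{n-1})$. When $W_{i,j}$ is non-decreasing, $\psi_{i,j}$ is evaluated at the threshold (8).
3. *Stopping:* Return $\pi_{v^n}$ once $\operatorname{sp}(\mathcal Tv^n-v^n)/\bar m$ is below the desired tolerance.

**Theorem 4.** *Let $\mathcal V_0\ne\emptyset$ and let $(\gamma,v)$ solve (6). For $n\ge1$ and every initial state with estimate in $\mathcal V_1$,*

$$\mathcal L(\pi_{v^n},s_1)-\mathcal L^*\le\frac{\operatorname{sp}(\mathcal Tv^n-v^n)}{\bar m}\le\frac{5\|v\|_\infty}{\bar m\sqrt n}.$$

*Proof:* See Appendix E.

## V. Numerical Results

The values below are exact, and $p_f=1/2$ throughout.

**Example 1 (a state that must be withheld).** Take a three-state Markov source with $Q_{i,i}=1/2$ and $Q_{i,k}=1/4$ for $k\ne i$. Let $\lambda=3/2$ and

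$$c_{1,2}=c_{2,1}=2^{\delta-1},\qquad c_{3,1}=c_{3,2}=\delta,\qquad c_{1,3}=c_{2,3}=4^\delta/\delta .$$

Condition (1) fails. Always transmitting has infinite cost because $C_{1,3}(\mathbf 1)=\infty$. Never transmitting has infinite cost because each estimate has an error with $C_{i,j}(\mathbf 0)=\infty$.

Here $\mathcal V_0=\{1,2\}$ and $\mathcal V_1=\mathcal X$. Formula (9) gives $W_{1,2}(\delta)=3\cdot2^{\delta-1}$, and threshold 2 has $C_{1,2}=3$ and $u_1=1/3$. Equation (6) is solved by

$$\gamma=\tfrac{17}6,\qquad v(1,1)=v(2,2)=0,\qquad v(1,2)=v(2,1)=3,\qquad v(3,1)=v(3,2)=\tfrac83,$$

with prices $K_{1,2}=K_{2,1}=9/2$. From every initial state, the optimal cost is therefore $17/12$, attained by

$$\tau^*_{1,2}=\tau^*_{2,1}=2,\qquad\tau^*_{1,3}=\tau^*_{2,3}=1,\qquad\tau^*_{3,1}=\tau^*_{3,2}=\infty .$$

State 3 is never reported, although the cost of missing it is unbounded.

**Example 2 (finite cost but no optimal policy).** Keep the source and $\lambda$. Let $c_{1,3}=4^\delta$ and $c_{3,2}=3^\delta$, and let the other age functions vanish. Then $\mathcal V_0=\mathcal V_1=\{1\}$, $\mathcal V_2=\mathcal X$ and $\mathcal L^*=0$.

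Start synced in state 2. Use the thresholds $\tau_{1,2}=\tau_{1,3}=1$ and $\tau_{3,2}=\tau$, and stay silent otherwise. The estimate settles at 1 after a number of sojourns whose mean is bounded uniformly in $\tau$. On the way it visits 3 with probability $O(2^{-\tau})$. Each sojourn in error $(1,3)$ has expected cost at most $4T+\Lambda$ up to time $T$, and every other sojourn has finite expected cost.

The average cost is thus $O(2^{-\tau})$, so the infimum over policies is 0. By Theorem 1(b), no policy attains it.

**Example 3 (switching is suboptimal).** Let a binary source stay exactly three slots in each state, with $c_{1,2}=c_{2,1}\equiv1$ and $\lambda=0$. The index equals $2,1,0$ at ages $1,2,3$. Equation (6) is solved by $v(i,i)=0$ and $v(1,2)=v(2,1)=\gamma=4/3$, with both prices equal to $4/3$. The optimal policy transmits only at age 1, and $\mathcal L^*=4/9$.

For the thresholds $1,2,3,\infty$, the ratio $C/(2-u)$ equals $14/9,\,2,\,2,\,3/2$. Every invariant distribution $x$ of the embedded chain satisfies $x_{1,2}(2-u_1)+x_{2,1}(2-u_2)=1$. So the best switching policy costs $3/2$ per sojourn, or $1/2$ per slot.

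## VI. Conclusion

Finite AoCE cost depends on whether the sensor can confine the receiver to a viable set of estimates. For the sources and channels considered here, this gives an exact finiteness condition and an index policy that attains the smallest possible cost whenever it is attainable. Over a lossy channel, the switching structure is guaranteed for all non-decreasing age functions exactly when the delivery probability is log-convex. Channels with memory, rate constraints, and the receiver of [3] are not covered.

## Appendix A: Proof of Lemma 1

We drop the subscripts $i,j$. All $B_\delta(\mathbf 1)$ are finite: $B_\delta(\mathbf 1)\le p_f^{-\delta}C(\mathbf 1)$ if $p_f>0$, and $B_\delta(\mathbf 1)=b(\delta)$ if $p_f=0$. For $\delta\in\mathcal D$ and every rule $a$,

$$0<\Phi_\delta(\mathbf 1)\le\Phi_\delta(a)\le F(\delta). \tag{11}$$

Put

$$y_n=b(n)-Kf(n),\qquad J_\delta(a)=B_\delta(a)-K\Phi_\delta(a),\qquad Y_\delta=\inf_aJ_\delta(a).$$

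Set $J_\delta=Y_\delta=0$ beyond $\mathcal D$. Each $Y_\delta$ is finite, and $\psi(K)=K+Y_0$. By (11), $Y_\delta\ge-|K|F(\delta)$ and

$$\operatorname{sign}Y_\delta=\operatorname{sign}(\nu(\delta)-K),\qquad\delta\in\mathcal D. \tag{12}$$

We have $J_{n-1}(a)=y_{n-1}+p_f^{a_n}J_n(a)$, and $J_n(a)$ does not involve $a_n$. Therefore

$$Y_{n-1}=y_{n-1}+\min\{Y_n,\,p_fY_n\}. \tag{13}$$

Call $a$ *consistent at $n$* if $a_n=1$ when $\nu(n)>K$ and $a_n=0$ when $\nu(n)<K$. By (12), this holds exactly when $p_f^{a_n}Y_n$ attains the minimum in (13).

*Part (a).* Let $a$ be consistent at all $n>\delta$. Iterating (13) gives

$$\sum_{n=\delta}^{N-1}z_{\delta,n}\,y_n=Y_\delta-z_{\delta,N}Y_N\le Y_\delta+|K|F(N).$$

Let $N\to\infty$, or stop at $N=1+\max\mathcal D$ if $\mathcal D$ is finite. This gives $J_\delta(a)\le Y_\delta$. Hence

$$a\text{ consistent at all }n>\delta\ \Longrightarrow\ J_\delta(a)=Y_\delta\ \text{ and }\ B_\delta(a)<\infty. \tag{14}$$

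The rule in (a) is consistent at every age.

*Part (b).* If $a$ is not consistent at $n$, then $J_{n-1}(a)\ge y_{n-1}+p_f^{a_n}Y_n>Y_{n-1}$. Since $p_f>0$, the inequality $J_k(a)>Y_k$ implies $J_{k-1}(a)>Y_{k-1}$. Hence $J_0(a)>Y_0$.

*Part (c).* Suppose that $\nu$ is non-decreasing, and take $K=\nu(\delta)$. The rule $\mathbf 1$ is consistent at all $n>\delta$. By (12) and (14), $J_\delta(\mathbf 1)=0$, so $W(\delta)=\nu(\delta)$.

Conversely, suppose that $W$ is non-decreasing. For a rule $a$, put $\omega_\delta=1$ and $\omega_k=z_{\delta,k}-p_fz_{\delta,k-1}\ge0$ for $k>\delta$. Then $z_{\delta,n}=\sum_{k=\delta}^n\omega_kp_f^{\,n-k}$. Exchanging non-negative sums gives

$$B_\delta(a)=\sum_{k\ge\delta}\omega_kB_k(\mathbf 1)\ge W(\delta)\sum_{k\ge\delta}\omega_k\Phi_k(\mathbf 1)=W(\delta)\Phi_\delta(a).$$

Hence $\nu(\delta)=W(\delta)$. ∎

## Appendix B: Proof of Lemma 2

At a pair $(i,j)\in\mathcal X\times\mathcal V_0$, call every rule *allowed* if $i\in\mathcal V_0\setminus\{j\}$. At the other pairs, allow only $\mathbf 0$. Then

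$$(\mathcal Tv)(i,j)=\inf_{a\text{ allowed}}\big\{r_{i,j}(a)+\mathbb E_a[v(\text{next pair})]\big\}. \tag{15}$$

So $\mathcal T$ is monotone and commutes with the addition of constants. It is therefore non-expansive in the supremum norm. For $\beta\in(0,1)$, let $v_\beta$ be the fixed point of the contraction $v\mapsto\mathcal T(\beta v)$. Costs are non-negative, so $v_\beta\ge0$.

Consider the following reference control. At each pair with $i\in\mathcal V_0\setminus\{j\}$, it chooses between thresholds 1 and 2 with a fair coin. Its expected sojourn costs are at most some finite $\bar r$. At those pairs its delivery probability lies strictly between 0 and 1. For $p_f=0$, this uses $f_i(1)>0$.

Its embedded matrix $P$ is irreducible on $\mathcal X\times\mathcal V_0$. Indeed, to reach $(i',j')$, let the source travel to $j'$ without deliveries, deliver there if necessary, and then travel to $i'$ without deliveries.

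By (15), $v_\beta\le\bar r+\beta Pv_\beta\le\bar r+Pv_\beta$. The first inequality gives $(1-\beta)v_\beta\le\bar r$. The second shows that $v_\beta(s)-v_\beta(s')$ is at most $\bar r$ times the mean hitting time of $s'$ from $s$ under $P$. Neither bound depends on $\beta$.

Fix a pair $s_0$. Along some sequence $\beta\uparrow1$, we have $v_\beta-v_\beta(s_0)\to v$ and $(1-\beta)v_\beta(s_0)\to\gamma$. Passing to the limit in

$$(1-\beta)v_\beta(s_0)+\big(v_\beta-v_\beta(s_0)\big)=\mathcal T\big(\beta(v_\beta-v_\beta(s_0))\big)$$

gives (6). ∎

We record a consequence for later use. Let $x$ be an invariant distribution of an embedded chain. Suppose that $x$ is supported in $\mathcal X\times\mathcal V_0$ and that the rules $a^{i,j}$ on its support are allowed. Averaging (6) and (15) over $x$ cancels $v$ and gives

$$\sum_{i,j}x_{i,j}\,r_{i,j}(a^{i,j})\ge\gamma. \tag{16}$$

Equality holds exactly when every rule on the support attains the infimum in (15).

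## Appendix C: Proof of Theorems 1 and 2

We represent randomization by a seed that is independent of the source and the channel. Let $Z_n$ be the pair (source state, estimate) in the first slot of sojourn $n$. Let $\mathcal F_n$ be generated by the seed and the information available at the start of that slot.

Suppose that sojourn $n\ge2$ begins in error. Until a delivery or a jump occurs, the sensor observes nothing new. So, given $\mathcal F_n$, every policy follows some rule until that moment.

Let $N_T$ be the number of sojourns begun by time $T$. Then $\{n\le N_T\}\in\mathcal F_n$ and $N_T\le T$. The strong law of large numbers and bounded convergence give $\mathbb E N_T/T\to1/\bar m$.

*Step 1: the cost of an index policy.* Let $\mathcal V_0\ne\emptyset$ and let $v$ be arbitrary. Put $\bar\gamma=\max(\mathcal Tv-v)$. Evaluating (15) at a minimizer of $v$ shows that $\bar\gamma\ge0$. We claim that, for the initial estimate $j$,

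$$\mathcal L(\pi_v,s_1)\le\bar\gamma/\bar m\ \text{ if } j\in\mathcal V_1,\qquad\mathcal L(\pi_v,s_1)<\infty\ \text{ if }j\in\mathcal V_2. \tag{17}$$

Under (7), the estimate never leaves any of the sets $\mathcal V_0,\mathcal V_1,\mathcal V_2$ once it is inside. Let $\Sigma(T)$ be the largest of the sums $\Sigma^{\mathcal V_1}_{i,k}(T)$ with $k\in\mathcal V_1$. If $j\notin\mathcal V_1$, include also the sums $\Sigma^{\mathcal V_2}_{i,k}(T)$ with $k\in\mathcal V_2$. Then $\Sigma(T)$ is $o(T)$ if $j\in\mathcal V_1$, and $O(T)$ if $j\in\mathcal V_2$.

Let $\eta$ be the first $n\ge2$ for which the estimate in $Z_n$ lies in $\mathcal V_0$. While the estimate is outside $\mathcal V_0$, each sojourn in a state of $\mathcal V_0$ delivers with probability at least $p_s$. Since $R$ is irreducible, $\mathbb E\eta<\infty$.

We split the cost up to time $T$ into three parts.

- *The first sojourn.* Let $s_1=(i,j,\delta)$, where we may assume $i\ne j$. If $j\in\mathcal V_0$, the expected cost is at most $\Lambda+B_{\delta-1}(a)/F_i(\delta)$. This is finite by Lemma 1(a) when $i\in\mathcal V_0$, and by viability otherwise. If $j\notin\mathcal V_0$, then $p_f>0$, because $p_f=0$ implies $\mathcal V_0=\mathcal X$. The expected cost is then at most $\Lambda+\Sigma(T+\delta)/(F_i(\delta)p_f^{\delta-1})$.
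- *Sojourns $2\le n<\eta$.* The event $\{n<\eta\}$ lies in $\mathcal F_n$. On it, sojourn $n$ has conditional expected cost at most $\Lambda+\Sigma(T)$ up to time $T$. The total is at most $(\Lambda+\Sigma(T))\,\mathbb E\eta$.
- *Sojourns $\eta\le n\le N_T$.* Let $\kappa_n$ be the full cost of sojourn $n$. By Lemma 1(a), $\mathbb E[\kappa_n+v(Z_{n+1})-v(Z_n)\mid\mathcal F_n]\le\bar\gamma$ on the event $\{\eta\le n\le N_T\}\in\mathcal F_n$. Summing over $n\le T$ and telescoping bounds the total by $\bar\gamma\,\mathbb EN_T+2\|v\|_\infty$.

Adding the three parts and dividing by $T$ proves (17).

*Step 2: a lower bound for every policy.* We no longer assume $\mathcal V_0\neq\emptyset$. Define the *cut problem* by $c^N_{i,j}(\delta)=c_{i,j}(\delta)\mathbb 1\{\delta\le N\}$, and let $l_t^N$ be its stage cost. In the cut problem $\mathcal X$ is viable, so Lemma 2 provides a solution $(\gamma_N,v_N)$ on $\mathcal X^2$.

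Under any policy, $H_t$ is independent of $A_t$. Hence

$$\lambda\,\mathbb EA_t=\Lambda\,\mathbb E[A_tH_t]\ge\Lambda\Pr[\hat X_{t+1}\ne\hat X_t].$$

Let $\kappa^N_n$ be the cut estimation cost of sojourn $n$, plus $\Lambda$ if a transmission in that sojourn changes the estimate. For fixed $N$, these variables are bounded by a constant. All sojourns before the $N_T$-th end by time $T$, so

$$\mathbb E\sum_{t\le T}l_t^N\ge\mathbb E\sum_{n=2}^{N_T}\kappa_n^N-O(1).$$

By (15), $\mathbb E[\kappa_n^N+v_N(Z_{n+1})-v_N(Z_n)\mid\mathcal F_n]\ge\gamma_N$ for $n\ge2$. Summing as in Step 1 gives

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}l^N_t\ge\frac{\gamma_N}{\bar m}. \tag{18}$$

Put $\gamma_\infty=\sup_N\gamma_N$. Since $l_t\ge l_t^N$, we get $\mathcal L(\pi,s_1)\ge\gamma_\infty/\bar m$ for all $\pi$ and $s_1$.

*Step 3: a finite bound produces a viable set.* Suppose that $\gamma_\infty<\infty$. For each $N$, take minimizing rules for the cut problem, which exist by Lemma 1(a). Let $x^N$ be an invariant distribution of their embedded chain. By the equality case of (16), the mean cut cost under $x^N$ is $\gamma_N$.

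Pass to a subsequence along which $x^N\to x$ and the rules converge coordinatewise to rules $a^{i,j}$. By dominated convergence, each $u_i$ is continuous under coordinatewise convergence. So $x$ is invariant for the limiting rules.

For $N'\le N$, the estimation cost cut at $N$ is at least the cost cut at $N'$. The latter involves only finitely many coordinates of the rule. Letting first $N\to\infty$ and then $N'\to\infty$, we obtain

$$\sum_{i,j}x_{i,j}\,r_{i,j}(a^{i,j})\le\gamma_\infty. \tag{19}$$

Let $\mathcal U=\{j:\sum_ix_{i,j}>0\}$, which is non-empty. Suppose first that $p_f>0$, and fix $j\in\mathcal U$. Invariance gives

$$x_{k,j}\ge x_{i,j}\,(1-u_i(a^{i,j}))\,R_{i,k},$$

and $u_i<1$ for every rule. Since $R$ is irreducible, $x_{i,j}>0$ for all $i$. By (19), $C_{i,j}(\mathbf 1)\le C_{i,j}(a^{i,j})<\infty$ for all $i\ne j$.

If moreover $i\notin\mathcal U$, then $0=\sum_kx_{k,i}\ge x_{i,j}u_i(a^{i,j})$. Any rule with $a_\delta=1$ has $u_i(a)\ge p_sF_i(\delta)>0$. So $a^{i,j}=\mathbf 0$, and therefore $C_{i,j}(\mathbf 0)<\infty$.

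Thus $\mathcal U$ is viable. It follows that $\mathcal U\subseteq\mathcal V_0$ and that the rules on the support of $x$ are allowed. These two conclusions also hold when $p_f=0$, since then $\mathcal V_0=\mathcal X$. In particular $\mathcal V_0\ne\emptyset$, and (16) and (19) give $\gamma\le\gamma_\infty$.

Consequently, $\mathcal V_0=\emptyset$ forces $\gamma_\infty=\infty$, and Step 2 gives the first assertion of Theorem 1. If $\mathcal V_0\ne\emptyset$, then $\gamma\le\gamma_\infty$ in all cases. So $\mathcal L(\pi,s_1)\ge\mathcal L^*:=\gamma/\bar m$ for all $\pi$ and $s_1$. Applying (17) to a solution of (6) now proves part (a) and the finiteness claim in part (b), with $\pi^*=\pi_v$.

*Step 4: initial estimates outside $\mathcal V_1$.* We may assume $p_f>0$. Fix $\pi$ and $s_1$. Let $\mathcal U$ now be the set of values that the estimate takes with positive probability at some time. It contains the initial estimate.

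Take $j\in\mathcal U$ and $i\ne j$, and choose $t_1$ with $\Pr[\hat X_{t_1}=j]>0$. The source enters $i$ infinitely often. So for some $t_0>t_1$, the event that $\hat X_{t_1}=j$ and a sojourn in $i$ begins at $t_0$ has positive probability. This event is independent of $H_{t_1},\dots,H_{t_0-1}$, which all vanish with positive probability. Hence $\epsilon=\Pr[S_{t_0}=(i,j,1)]>0$.

For every $\delta\ge1$,

$$\Pr[S_{t_0+\delta-1}=(i,j,\delta)]\ge\epsilon\,F_i(\delta)\,p_f^{\,\delta-1}.$$

If $i\notin\mathcal U$, the factor $p_f^{\delta-1}$ can be dropped, because almost surely $i$ is never delivered. Therefore, for large $T$,

$$\mathbb E\sum_{t\le T}(l_t-l_t^N)\ge\epsilon\big[\Sigma^{\mathcal U}_{i,j}(T-t_0+1)-\Sigma^{\mathcal U}_{i,j}(N)\big].$$

Combine this with (18) and take the supremum over $N$, noting that $\epsilon$ does not depend on $N$. The result is

$$\mathcal L(\pi,s_1)\ge\mathcal L^*+\epsilon\limsup_{T\to\infty}\frac{\Sigma^{\mathcal U}_{i,j}(T)}T .$$

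This holds, with some $\epsilon>0$, for each $j\in\mathcal U$ and $i\ne j$. So $\mathcal L(\pi,s_1)<\infty$ implies $\mathcal U\subseteq\mathcal V_2$, and $\mathcal L(\pi,s_1)=\mathcal L^*$ implies $\mathcal U\subseteq\mathcal V_1$. This completes parts (b) and (c), and with them Theorem 2. ∎

## Appendix D: Proof of Theorem 3

For the age function $c\equiv1$, definition (5) gives

$$W^{(1)}(\delta)=\frac{G(\delta+1)}{G(\delta)-G(\delta+1)} .$$

This is non-decreasing on $\mathcal D$ exactly when $G(\delta+1)/G(\delta)$ is, which is condition (10).

*Part (a).* Take distinct $i,j\in\mathcal V_0$ and ages $\delta,\delta+1\in\mathcal D_i$. Both $W(\delta)$ and $W(\delta+1)$ are linear in $c$, and they involve $c$ only at ages $\delta+1$ and above. On those ages write $c=c(\delta+1)+\tilde c$, where $\tilde c\ge0$ and $\tilde c(\delta+1)=0$.

The constant part satisfies $W(\delta)\le W(\delta+1)$ by (10). For $\tilde c$ we have

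$$B_\delta(\mathbf 1)=p_fB_{\delta+1}(\mathbf 1),\qquad\Phi_\delta(\mathbf 1)\ge p_f\Phi_{\delta+1}(\mathbf 1),$$

which gives the same inequality. So $W$ is non-decreasing, and Lemma 1(c) turns (7) into (8). In all other errors, (7) uses $\mathbf 0$ or $\mathbf 1$.

*Part (b).* Give state 1 the violating law and put $c_{1,2}\equiv1$. By Lemma 1(c), $\nu_{1,2}$ is not non-decreasing. Choose $n$ and $K$ with

$$\nu_{1,2}(n)>K>\nu_{1,2}(n+1)\ge0 .$$

Every threshold rule has $a_n\le a_{n+1}$. By Lemma 1(b), none of them attains $\xi:=\psi_{1,2}(K)$. Note that $\xi\ge1$.

Let $F_2(\delta)=2^{1-\delta}$ and $c_{2,1}(\delta)=\varepsilon2^\delta$. Then $C_{2,1}(\mathbf 1)<\infty=C_{2,1}(\mathbf 0)$ and $\mathcal V_0=\mathcal X$. Evaluating the rule with threshold $\tau$ gives

$$2\varepsilon\le\psi_{2,1}(\xi)\le2\varepsilon(\tau+p_f/p_s)+\xi\,2^{1-\tau}\qquad\text{for all }\tau\ge1 .$$

As a function of $\varepsilon>0$, $\psi_{2,1}(\xi)$ is concave and hence continuous. By these bounds, it tends to $0$ as $\varepsilon\to0$ and to $\infty$ as $\varepsilon\to\infty$. Choose $\varepsilon$ with $\psi_{2,1}(\xi)=\xi$, and let $\lambda=p_sK/2$. Put

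$$\gamma=\frac\xi2,\qquad v(1,1)=\frac{K-\xi}2,\qquad v(1,2)=\frac\xi2,\qquad v(2,1)=\frac K2,\qquad v(2,2)=0 .$$

Since $w(1,j)=v(2,j)$ and $w(2,j)=v(1,j)$, the prices are $K_{1,2}=K$ and $K_{2,1}=\xi$. Direct substitution verifies the four equations in (6).

Now fix a switching policy and an invariant distribution $x$ of its embedded chain.

- If $x_{1,2}>0$, then (16) is strict, because the threshold rule at $(1,2)$ does not attain $\psi_{1,2}(K)$.
- If $x_{1,2}=0$, use the identities $x_{1,2}=x_{2,2}+x_{2,1}u_2(a^{2,1})$ and $x_{2,1}+x_{2,2}=1/2$. They force $x_{2,1}=1/2$ and $a^{2,1}=\mathbf 0$, so the left side of (16) is infinite.

By the strong law of large numbers for non-negative costs, the pathwise average cost converges almost surely to $\sum_{i,j} x_{i,j}r_{i,j}(a^{i,j})/\bar m$. Here $x$ is the invariant distribution of the recurrent class that the embedded chain enters. There are finitely many classes, so Fatou's lemma gives $\mathcal L(\pi,s_1)>\gamma/\bar m=\mathcal L^*$. ∎

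## Appendix E: Proof of Theorem 4

At a maximizer of $v^n-v$, monotonicity of $\mathcal T$ gives $\mathcal Tv^n-v^n\le\mathcal Tv-v=\gamma$. Hence $\min(\mathcal Tv^n-v^n)\le\gamma$. Together with (17), this proves the first inequality.

For the second, we use the following case of [17, Theorem 1]. Let $\mathcal S$ be a non-expansive self-map of a convex set of diameter $d$ in a normed space, and let $y_n=\frac12(y_{n-1}+\mathcal Sy_{n-1})$. Then

$$\|y_n-\mathcal Sy_n\|\le \frac{2d}{\sqrt{\pi n}},\qquad \pi=3.14\ldots$$

The map $\mathcal S=\mathcal T-\gamma$ is non-expansive and fixes $v$. It therefore preserves the ball of radius $\|v\|_\infty$ about $v$, and this ball contains $v^0=0$. Its iterates from $v^0$ are $y_n=v^n-n\gamma/2$. Hence

$$\|\mathcal Tv^n-v^n-\gamma\|_\infty\le\frac{4\|v\|_\infty}{\sqrt{\pi n}} .$$

The span is at most twice this norm, and $8/\sqrt\pi<5$. ∎
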